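# Strategy Iteration Is Exponential on Markov Decision Processes of Treewidth Two, and Exact Analysis Is P-Complete at Treewidth Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** On Markov Chains (MCs) of constant treewidth, hitting probabilities, discounted sums and mean payoffs can be computed with linearly many arithmetic operations. Asadi et al. extended this result to Markov Decision Processes (MDPs) at the price of a factor $\kappa$, the number of steps of strategy iteration. Their work leaves open whether small treewidth also controls $\kappa$.

We show that it does not. For each of the three objectives, there are MDPs with $n$ vertices, treewidth 2 and two choices per controlled vertex on which $\kappa=2^{\Omega(n)}$. On such MDPs, deciding whether $\kappa$ reaches a given number is PSPACE-complete. Here the initial strategy and the discount factor are part of the instance. For hitting probabilities and discounted sums the width is optimal, since we prove $\kappa=O(n^2)$ at treewidth 1. We also prove a lower bound that does not depend on the algorithm: for each objective, comparing the optimal value with a rational number is P-complete at treewidth 3. The same argument shows that linear programming is P-complete when the primal graph of the constraints is a path.

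## 1 Introduction

*Markov Decision Processes.* MDPs model systems that combine random behavior with the choices of a controller [22]. Their three classical quantitative objectives are the probability of hitting a target set, the expected discounted sum of rewards, and the expected mean payoff. Each can be optimized in polynomial time by linear programming.

*Strategy Iteration.* A popular exact alternative is Howard's strategy iteration (SI) [15]. It evaluates the current strategy by solving an MC, improves the choice at every vertex where this is possible, and repeats. The number $\kappa$ of iterations is usually very small, although it can be exponential on general graphs [9, 14].

*Treewidth.* Control-flow graphs of structured programs have small treewidth [24]. Motivated by this, Asadi, Chatterjee, Goharshady, Mohammadi and Pavlogiannis [1] used tree decompositions to order state elimination in MCs. For an MDP with $n$ vertices, $m$ edges and a decomposition of width $t$, they obtained the bound $O(\kappa\cdot(n+m)\cdot t^2)$. This bound is polynomial only if $\kappa$ is. Two questions follow. Does small treewidth bound $\kappa$? More generally, does it make MDPs as simple as MCs?

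*Our Contributions.* We answer the first question negatively, and the second negatively for parallel time and for space, assuming $\mathrm{P}\neq\mathrm{NC}$.

1. *Strategy iteration at treewidth 2.* For each of the three objectives, the worst-case value of $\kappa$ at treewidth 2 is $2^{\Theta(n)}$, and deciding whether $\kappa\ge k$ is PSPACE-complete (Theorem 2). Every controlled vertex has two successors, so these results cover every rule that switches all improvable vertices. For discounted sums, the lower bounds also hold on control-flow graphs of goto-free programs with loop depth three and one labelled loop (Corollary 1).
2. *The exact threshold.* At treewidth 1 we have $\kappa=O(n^2)$ for hitting probabilities and discounted sums (Theorem 1).
3. *Exact values at treewidth 3.* For each objective, comparing the optimal value with a rational is P-complete on acyclic MDPs of treewidth at most 3 (Theorem 3). In contrast, MCs can be solved in NC by linear algebra, and all properties definable in monadic second-order logic are in logarithmic space at bounded treewidth [8].
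4. *Linear inequalities.* Linear optimization is P-complete when the primal graph is a path, and feasibility is P-complete at treewidth 2 (Theorem 4).

In item 1, the initial strategy is part of the instance and the discount factor $\lambda$ is exponentially close to 1. The latter is unavoidable, because $\kappa$ is polynomial in $n$ and $1/(1-\lambda)$ [26]. Our results do not exclude a fast sequential algorithm of a different kind.

*Closest Related Works.* Friedmann [12] proved an exponential lower bound for SI on games, and Fearnley [9] adapted it to MDPs. It was later extended to discounted sums [14] and to reachability [6]. Recently, Zhong and Ye [27] showed that SI is not polynomial even on deterministic MDPs. Lower bounds on narrow graphs were known for rules that switch a single vertex [19], and for two-player games under several width measures [3]. We know of no earlier superpolynomial bound for Howard's rule on MDPs of bounded treewidth.

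Fearnley and Savani proved PSPACE-completeness results for Dantzig's rule on MDPs [10] and for all-switches SI on games [11]. Papadimitriou and Tsitsiklis [20] proved that MDPs are P-complete. These results do not restrict the treewidth. On the positive side, small treewidth helps for qualitative objectives [4], stochastic games [5] and approximate linear programming [7].

Two ideas in Section 3 come from [9, 12]. A bit is stored in a cycle that SI is distracted from closing, and a delayed view of that bit resets the lower bits. Our new ingredient is that all timing and all communication between bits pass through one real number, which performs a programmable damped oscillation. Section 4 stores a circuit in the digits of an integer, following Karloff and Ruzzo [16]. It relates repeated folding to a quadratic function, in the spirit of [2, 25]. Representing a signed number as a difference of two values is a known device, see e.g. [21].

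## 2 Preliminaries

### 2.1 Markov Decision Processes and Strategy Iteration

*MDPs.* We use the model of [1]. An MDP $P=(V,E,V_1,V_P,\delta)$ is a directed graph whose vertices are partitioned into Player 1 vertices $V_1$ and probabilistic vertices $V_P$. Every vertex has a successor, and $\delta(v)$ is a distribution on the successors of $v\in V_P$. A vertex is *absorbing* if it is probabilistic and its only outgoing edge is a self-loop. An MDP is *acyclic* if these loops are its only cycles. A *strategy* $\sigma$ selects a successor for every $v\in V_1$. All numbers are rational and written in binary.

*Objectives.* We write $\mathrm{val}_\sigma(v)$ for the value of the random walk from $v$ under $\sigma$. For hitting probabilities, this is the probability of reaching a given set of absorbing targets. Given edge rewards $R$, it is the expectation of $\sum_{i\ge0}\lambda^iR(v_i,v_{i+1})$ for discounted sums, and the expected long-run average reward for mean payoffs. The *optimal value* is $\mathrm{val}(v)=\max_\sigma \mathrm{val}_\sigma(v)$. An absorbing vertex that is not a target is a *trap*.

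We also need an auxiliary objective. An MDP is *stopping* if it has an absorbing sink, with reward 0 on its loop, that is reached almost surely from every vertex under every strategy. The *total reward* of a stopping MDP is its discounted sum with $\lambda=1$.

*Strategy Iteration [15, 22].* The *score* of an edge $(v,w)$ under $\sigma$ is $R(v,w)+\lambda\,\mathrm{val}_\sigma(w)$ for discounted sums and total rewards. It is $\mathrm{val}_\sigma(w)$ for the other two objectives. In one iteration, every Player 1 vertex whose current edge does not have maximal score switches to its first edge of maximal score. For mean payoffs, ties between scores are first resolved by biases, which our lower bounds never use.

Given an initial strategy, $\kappa$ is the number of iterations that change the strategy. A run is *tie-free* if, under each of its strategies, every Player 1 vertex has a unique edge of maximal score.

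We use two standard facts about hitting probabilities and discounted sums [22].

- **(F1)** An iteration decreases no value, and it strictly increases the value of every vertex that switches.
- **(F2)** Suppose that a vector $y$ dominates every score at Player 1 vertices and the expected score at probabilistic vertices, with scores computed from $y$. For hitting probabilities, suppose also that $y\ge 0$ and that $y=1$ on targets. Then $y\ge\mathrm{val}$.

### 2.2 Tree Decompositions and Complete Problems

*Treewidth.* A tree decomposition of a graph is a tree of vertex sets, called *bags*. The endpoints of every edge must share a bag, and the bags containing any given vertex must form a nonempty subtree. Its width is the largest bag size minus one, and the treewidth is the least possible width. Directions and self-loops play no role. As in [1], an MDP may have many targets and traps. Merging them into one target and one trap raises the treewidth by at most 2.

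*Primal Graphs.* The primal graph of a system of linear constraints joins two variables when they occur in a common constraint.

*Complete Problems.* Evaluating a quantified Boolean formula with a CNF matrix is PSPACE-complete [23]. Evaluating a topologically ordered NAND circuit is P-complete under logspace reductions [13].

## 3 Strategy Iteration on MDPs with Small Treewidth

Section 3.1 treats treewidth 1. Section 3.2 shows that our lower bounds need only be proved for total rewards. Section 3.3 builds an MDP of treewidth 2, Section 3.4 determines its entire SI run, and Section 3.5 derives the lower bounds.

### 3.1 A Polynomial Bound at Treewidth One

Consider hitting probabilities or discounted sums on an MDP whose graph is a forest with maximum out-degree $d$. Root every tree. For $v\in V_1$, let $P_v$ be the MDP on $v$ and its descendants, without the edge from $v$ to its parent. Let $\phi_v$ be the optimal value of $v$ in $P_v$, or $-\infty$ if $v$ has no remaining outgoing edge.

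If $\sigma$ does not move $v$ to its parent, the walk from $v$ stays in $P_v$, so $\mathrm{val}_\sigma(v)\le\phi_v$. Call $v$ *settled* if $\mathrm{val}_\sigma(v)\ge\phi_v$. By (F1), a settled vertex stays settled. It switches at most once more: after a switch its value exceeds $\phi_v$ forever, so it points to its parent forever.

Call an iteration *eventful* if a settled vertex switches or a vertex becomes settled. There are at most $2n$ eventful iterations.

**Lemma 1.** *At most $2d+1$ consecutive iterations change the strategy without being eventful.*

*Proof.* During such iterations, the set of unsettled Player 1 vertices is fixed and nonempty. Choose a vertex $v$ in this set with no proper descendant in it. Then no proper descendant of $v$ switches.

The vertex $v$ switches in each of these iterations. Otherwise the current values would satisfy (F2) in $P_v$, and $v$ would be settled. Hence the value of $v$ strictly increases each time.

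The strategy below $v$ is fixed, so each edge of $v$ other than its parent edge determines the value of $v$. Thus $v$ switches to each such edge at most once. It also cannot switch to its parent twice in a row. ∎

Counting both kinds of iterations gives the following theorem.

**Theorem 1.** *On an MDP with $n$ vertices, treewidth 1 and maximum out-degree $d$, SI for hitting probabilities or discounted sums satisfies $\kappa\le(2n+1)(2d+2)=O(n^2)$, for every initial strategy and discount factor.*

### 3.2 From Total Rewards to the Three Objectives

**Lemma 2.** *Given a stopping MDP $P$ of treewidth $t$, one can compute the following in polynomial time:*

- *a discount factor $\lambda<1$;*
- *an MDP $P'$ with $O(|V|+|E|)$ vertices, treewidth at most $\max(t,2)$, and the same Player 1 vertices and choices.*

*Every tie-free run of SI for total reward on $P$ is also the run for the $\lambda$-discounted sum on $P$, and for the hitting probability and the mean payoff on $P'$.*

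*Proof.* Fix $\sigma$. Let $Q$ be its transition matrix on the non-sink vertices, and let $x$ and $x_\lambda$ be its total and discounted values. By Cramer's rule, we can compute an integer $M$ of polynomial length, independent of $\sigma$, such that $\|(I-Q)^{-1}\|_\infty\le M$, $\|x\|_\infty\le M$, and distinct total-reward scores differ by at least $1/M$. We have
$$x-x_\lambda=(1-\lambda)(I-\lambda Q)^{-1}Qx,$$
and $0\le (I-\lambda Q)^{-1}\le(I-Q)^{-1}$ entrywise. So discounting changes each score by at most $2(1-\lambda)M^2$. With $\lambda=1-1/(5M^3)$, all strict comparisons are preserved.

To build $P'$, take $\rho>\max|R|$ and subdivide each edge $e=(v,w)$ by a probabilistic vertex $m_e$. This vertex moves to $w$ with probability $\lambda$, to a new target with probability $(1-\lambda)\bigl(\frac12+\frac{R(e)}{2\rho}\bigr)$, and otherwise to a new trap. Substitution into the linear equations shows that the hitting probabilities of $v$ and $m_e$ are
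$$\tfrac12+\tfrac{1-\lambda}{2\rho}\,x_\lambda(v)\qquad\text{and}\qquad \tfrac12+\tfrac{1-\lambda}{2\rho}\bigl(R(e)+\lambda x_\lambda(w)\bigr).$$
Hence the scores are ordered as before. With reward 1 on the target loops and 0 elsewhere, mean payoffs equal hitting probabilities, and there are no ties for biases to resolve.

Finally, extend the tree decomposition by the bags $\{v,w,m_e\}$ and by bags of size two for the new absorbing vertices. ∎

### 3.3 A Programmable Counter of Treewidth Two

*Counter Programs.* A *counter program* $\Pi$ on $N$ bits is a branching program with nodes $1,\dots,h$ and start node $h$. A *test* node reads one bit of $\beta\in\{0,1\}^N$ and, depending on that bit, moves to a node with a smaller number. An *output* node is labelled by a position in $\{1,\dots,N\}$. Let $\Pi(\beta)$ be the label reached on input $\beta$. We require that bit $\Pi(\beta)$ of $\beta$ is 0 whenever $\beta\ne1^N$. By adding redundant tests, we assume $h\ge N$.

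For $\beta\neq 1^N$, let $\beta^+$ be obtained by setting bit $\Pi(\beta)$ and clearing all lower bits. This increases $\beta$ as a binary number whose least significant bit is bit 1. So from $0^N$ we reach $1^N$ after some number $T(\Pi)$ of steps. We construct a stopping MDP $P_\Pi$ on which SI performs exactly these steps.

*Intuition.* The MDP has two probabilistic *hubs* $A$ and $B$. All other parts communicate through
$$z=\mathrm{val}_\sigma(A)-\mathrm{val}_\sigma(B).$$
The sign of $z$ alternates in every iteration, and its order of magnitude serves as the program counter. A zero bit keeps chasing the better hub, always one iteration late. It becomes a one when the oscillation is too weak to distract it. This change produces a large pulse in $z$, which clears the lower bits and restarts the program.

*Levels.* Put $L=2h+2N$, $K=300L$, and $s_i=2h+2i$ for $1\le i\le N$. We say that $z$ has *level* $\ell\in\mathbb Z$ if
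$$\tfrac12<z/(-K)^\ell<2 .$$
Thus $z$ is positive at even levels and negative at odd levels. For $1\le\ell\le L$, define $\mathrm{next}(\ell,\beta)$ by the following table.

| Level $\ell$ | $\mathrm{next}(\ell,\beta)$ |
|---|---|
| $\ell>2h$ | $\ell-1$ |
| $2k$, for a test node $k$ | $2k-1$ |
| $2k-1$, for a test node $k$ with successor $k'$ on $\beta$ | $2k'$ |
| $2k$, for an output node $k$ labelled $i$ | $1-2i$ |
| $2k-1$, for an output node $k$ (never visited) | $0$ |

The next level is always smaller than $\ell$ and has the opposite parity. Let $F(\ell,\beta)=(-K)^{\mathrm{next}(\ell,\beta)}$, and let $F(\ell,\beta)=0$ for $\ell\le0$.

We give every bit vector an extra coordinate $\beta_0=1$. Since $F(\ell,\cdot)$ depends on at most one bit, we can write
$$F(\ell,\beta)=\sum_{i=0}^NF_i(\ell)\,\beta_i,\qquad |F_i(\ell)|\le K^{\ell-1}.$$
For $1\le \ell\le L$, put $f_{\ell,i}=F_i(\ell)-F_i(\ell-2)$. Then $|f_{\ell,i}|\le2K^{\ell-1}$. For each $\ell$, at most three of these numbers are nonzero. For even $\ell$, only $f_{\ell,0}$ can be nonzero.

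We now list the vertices of $P_\Pi$. Rewards that are not mentioned are 0.

*Latches.* For $1\le i\le N$, let
$$\theta_i=K^{s_i+1},\qquad \eta_i=4K^{1-2i},\qquad \gamma_i=\frac{\theta_i}{\theta_i+\eta_i}\in(\tfrac12,1).$$
Latch $i$ has a probabilistic vertex $p_i$ and Player 1 vertices $a_i,b_i$. It is observed by a further Player 1 vertex $c_i$.

- $p_i$ moves to each of $a_i$ and $b_i$ with probability $\gamma_i/(1+\gamma_i)$, and otherwise to $B$.
- $a_i$ moves either to $p_i$, or to $A$ with reward $-\theta_i$.
- $b_i$ moves either to $p_i$, or to $B$ with reward $-\theta_i$.
- $c_i$ moves either to $p_i$, or to $B$ with reward $-\gamma_i\theta_i/2$.

*Probes.* Let $\tau_\ell=K^\ell/4$, and let $p_0$ denote $B$. For each $f_{\ell,i}\ne0$, there is a Player 1 vertex $u_{\ell,i}$ with an *on* edge of reward $-\tau_\ell$ and an *off* edge of reward 0.

- If $\ell$ is even, the on edge goes to $A$ and the off edge goes to $B$.
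- If $\ell$ is odd, the on edge goes to $p_i$ and the off edge goes to $A$.

*Hubs.* Give the vertices $p_i,c_i$ with $i\ge 1$ and the probes the weights
$$w(p_i)=\frac1{K\gamma_i},\qquad w(c_i)=-\frac2{K\gamma_i},\qquad w(u_{\ell,i})=-\frac{f_{\ell,i}}{\tau_\ell}.$$
Their absolute values sum to at most $(6N+24L)/K\le1/10$. The hub $A$ moves to each vertex $v$ of positive weight with probability $w(v)$. The hub $B$ moves to each vertex $v$ of negative weight with probability $|w(v)|$. Both hubs move to the sink with probability $1/2$, and to $B$ with the remaining probability.

**Lemma 3.** *The MDP $P_\Pi$ is stopping, has $O(h)$ vertices and edges, has treewidth 2, and is computable in polynomial time.*

*Proof.* Each $p_i$ moves to $B$ with positive probability. So under every strategy the hubs, and then the sink, are reached almost surely. All numbers have $O(L\log L)$ bits.

Take the root bag $\{A,B\}$ with children $\{A,B,p_i\}$. Each remaining vertex has exactly two other vertices as neighbors, and these lie together in one of those bags. Attach a leaf bag consisting of the vertex and its two neighbors. This decomposition has width 2, and the graph is not a forest. ∎

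### 3.4 The Run of Strategy Iteration

Fix a strategy $\sigma$ and write $\hat v=\mathrm{val}_\sigma(v)-\mathrm{val}_\sigma(B)$. We also measure all scores relative to $\mathrm{val}_\sigma(B)$.

For $v$ other than the sink, let $o(v)$ be the expected reward collected from $v$ before reaching a hub. Let $q(v)\in[0,1]$ be the probability that this hub is $A$. Then $\hat v=o(v)+q(v)z$. Subtracting the equations of the two hubs gives $z=\sum_vw(v)\hat v$. Therefore
$$z=\frac{S}{1-\sum_v w(v)q(v)},\qquad\text{where } S=\sum_vw(v)\,o(v).\tag{1}$$
The denominator lies in $[0.9,1.1]$. So $z$ has level $\ell$ whenever $S/(-K)^\ell\in[0.9,1.1]$.

Only three states of a latch will occur. Solving the equation of $p_i$ gives their values.

| State | $a_i$ moves to | $b_i$ moves to | $\hat p_i$ | $o(p_i)$ |
|---|---|---|---|---|
| closed | $p_i$ | $p_i$ | $0$ | $0$ |
| $A$-open | $A$ | $p_i$ | $\gamma_i(z-\theta_i)$ | $-\gamma_i\theta_i$ |
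| $B$-open | $p_i$ | $B$ | $-\gamma_i\theta_i$ | $-\gamma_i\theta_i$ |

*Strategies of the Run.* Let $\ell\le L$ and $\alpha,\beta\in\{0,1\}^N$. If $\ell$ is odd, we require $\alpha\le\beta$ coordinatewise. The strategy $\sigma[\ell,\alpha,\beta]$ is defined as follows.

- Latch $i$ is closed if $\beta_i=1$. Otherwise it is $A$-open for even $\ell$ and $B$-open for odd $\ell$.
- The vertex $c_i$ moves to $p_i$ iff $\alpha_i=1$.
- The probe $u_{j,i}$ is on iff $j\le\ell$, $j\equiv\ell \pmod 2$ and $\alpha_i=1$.

Informally, $\beta$ holds the current bits, while $\ell$ and $\alpha$ are the level and the bits of the previous iteration.

**Lemma 4.** *Under $\sigma[\ell,\alpha,\beta]$ we have*
$$S=F(\ell,\alpha)+\sum_{i:\ \alpha_i\ne\beta_i}K^{s_i}.$$

*Proof.* A probe that is off has $o=0$. A probe $u_{j,i}$ that is on points to a hub or, since $\alpha\le\beta$ for odd $\ell$, to a closed latch. Hence it has $o=-\tau_j$ and contributes $f_{j,i}$ to $S$. These contributions telescope to $\sum_iF_i(\ell)\alpha_i=F(\ell,\alpha)$.

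The pair $p_i,c_i$ contributes $(o(p_i)-2o(c_i))/(K\gamma_i)$. There are four cases.

| $(\alpha_i,\beta_i)$ | $o(p_i)$ | $o(c_i)$ | Contribution |
|---|---|---|---|
| $(0,0)$ | $-\gamma_i\theta_i$ | $-\gamma_i\theta_i/2$ | $0$ |
| $(1,1)$ | $0$ | $0$ | $0$ |
| $(0,1)$ | $0$ | $-\gamma_i\theta_i/2$ | $\theta_i/K$ |
| $(1,0)$ | $-\gamma_i\theta_i$ | $-\gamma_i\theta_i$ | $\theta_i/K$ |

Since $\theta_i/K=K^{s_i}$, the claim follows. ∎

**Lemma 5.** *Suppose that under $\sigma[\ell,\alpha,\beta]$ the number $z$ has level $m\not\equiv\ell\pmod 2$, where either $1\le m\le L$, or $m$ is negative and odd. Then there are no ties, and the next strategy is $\sigma[m,\beta,\beta']$, where $\beta'$ is obtained from $\beta$ as follows:*

- *if $m$ is even, clear every bit $i\ge 1$ with $s_i<m$;*
- *if $m$ is odd, set every bit $i\ge1$ with $m\le1-2i$.*

*Proof.* We check each kind of Player 1 vertex. All comparisons below are strict. The exit edges of $a_i$ and $b_i$ have scores $z-\theta_i$ and $-\theta_i$, and their edges to $p_i$ have score $\hat p_i$.

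*Closed latches.* Here $\hat p_i=0$, so $b_i$ keeps its edge. The vertex $a_i$ exits iff $z>K^{s_i+1}$. Since $s_i$ is even, this happens iff $m$ is even and $m>s_i$. The latch then becomes $A$-open.

*Open latches, $m$ even.* Since $\ell$ is odd, the latch is $B$-open and $\hat p_i=-\gamma_i\theta_i>-\theta_i$. So $b_i$ switches to $p_i$. Moreover $z>K^2/2>\gamma_i\eta_i=(1-\gamma_i)\theta_i$, so $a_i$ exits. The latch becomes $A$-open.

*Open latches, $m$ odd.* The latch is $A$-open and $z<0$. Since $\hat p_i=\gamma_i(z-\theta_i)>z-\theta_i$, the vertex $a_i$ switches to $p_i$. The vertex $b_i$ exits iff $-\theta_i>\gamma_i(z-\theta_i)$, that is, iff $|z|>\eta_i=4K^{1-2i}$. So the latch becomes $B$-open if $m\ge3-2i$, and closed if $m\le1-2i$.

*The vertices $c_i$.* A closed latch has $\hat p_i=0$. In both cases above, an open latch has $\hat p_i\le-\gamma_i\theta_i$. The exit of $c_i$ has score $-\gamma_i\theta_i/2$, so $c_i$ chooses $p_i$ iff $\beta_i=1$.

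*Probes $u_{j,i}$ with $\beta_i=1$.* This includes all probes with $i=0$. For even $j$, the on edge is better iff $z>\tau_j$. For odd $j$ we have $\hat p_i=0$, so the on edge is better iff $z<-\tau_j$. In both cases, the condition is equivalent to $j\le m$ and $j\equiv m \pmod 2$.

*Probes $u_{j,i}$ with $\beta_i=0$.* Here $j$ is odd. The off edge is better as soon as $\hat p_i<z$, which is clear if $z>0$. If $z<0$, the latch is $A$-open and
$$\hat p_i-z=(1-\gamma_i)|z|-\gamma_i\theta_i=\frac{\gamma_i}{\theta_i}\bigl(\eta_i|z|-\theta_i^2\bigr).$$
This is negative, because $\eta_i|z|<K^L\le K^{4h}<\theta_i^2$.

Finally, $\beta\le\beta'$ when $m$ is odd, so $\sigma[m,\beta,\beta']$ is well defined. ∎

**Lemma 6.** *The run of SI for total reward on $P_\Pi$ from $\sigma[2h+1,0^N,0^N]$ is tie-free and satisfies*
$$T(\Pi)\le\kappa\le(T(\Pi)+1)(L+1).$$

*Proof.* Consider the strategy $\sigma[2h+1,\beta,\beta]$, and let $i=\Pi(\beta)$. We repeatedly use Lemma 4 and (1) to find the level of $z$, and Lemma 5 to find the next strategy. Suppose first that $\beta\ne1^N$.

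1. *Running the program.* Under $\sigma[\ell,\beta,\beta]$ with $\ell\ge1$, we have $S=F(\ell,\beta)$, so the level is $\mathrm{next}(\ell,\beta)$. Levels in $[1,2h]$ change no bit. The run therefore follows the path of $\Pi$ on $\beta$ and reaches $\sigma[2k,\beta,\beta]$, where $k$ is an output node labelled $i$.

2. *Setting bits.* Now the level is $1-2i$. The next strategy is $\sigma[1-2i,\beta,\bar\beta]$, where $\bar\beta$ is $\beta$ with bits $1,\dots,i$ set.

3. *Clearing the lower bits.* We have $F(1-2i,\beta)=0$, and $i$ is the highest position where $\beta$ and $\bar\beta$ differ. Hence $1\le S/K^{s_i}\le1+2K^{-2}$. The level is $s_i$, and the next strategy is $\sigma[s_i,\bar\beta,\beta^+]$.

4. *Restarting.* Now $S=-K^{s_i-1}+\sum_{1\le j<i}K^{s_j}$, and the sum is at most $2K^{s_i-2}$. The level is $s_i-1$, and the next strategy is $\sigma[s_i-1,\beta^+,\beta^+]$. From there the level drops by one per iteration. These levels can only clear bits below $i$, which are already 0. So the run reaches $\sigma[2h+1,\beta^+,\beta^+]$.

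This round visits one negative level and visits each level in $[1,L]$ at most once. Hence it takes at most $L+1$ iterations. Each of them changes the strategy, since $z$ changes sign.

If $\beta=1^N$, steps 1 and 2 lead to $\sigma[1-2i,1^N,1^N]$ within $L+1$ iterations. There $S=z=0$, all latches are closed, every $c_i$ moves to $p_i$, and all probes are off. Every chosen edge has score 0 and every other Player 1 edge has a negative score, so SI stops. ∎

*Example.* Let $N=2$ and $h=3$. Node 3 reads bit 1 and moves to node 1 on a zero and to node 2 on a one. Nodes 1 and 2 output positions 1 and 2. Then $s_1=8$, $s_2=10$, and $z$ passes through the following levels.

| $\beta_2\beta_1$ at the start of the round | Levels of $z$ |
|---|---|
| 00 | $6,5,2,-1,8,7$ |
| 01 | $6,5,4,-3,10,9,8,7$ |
| 10 | $6,5,2,-1,8,7$ |
| 11 | $6,5,4,-3$, and then $z=0$ |

### 3.5 Exponential Runs and PSPACE-Completeness

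*Counting.* Let $\Pi$ output the lowest zero position of $\beta$, or position 1 if there is none. This takes $h=2N$ nodes, and $T(\Pi)=2^N-1$. Lemmas 2, 3 and 6 give MDPs of treewidth 2 with $O(N)$ vertices and $\kappa\ge2^N-1$.

Conversely, an MDP of treewidth 2 has $O(n)$ edges and hence $2^{O(n)}$ strategies, and SI never repeats a strategy.

*Evaluating Quantified Formulas.* Let $\Phi=Q_r\beta_r\cdots Q_1\beta_1\,\varphi$, with $\varphi$ in CNF. Given $\beta$, call a position $i\le r$ *pending* if $\beta_i=0$ and one of the following holds:

- $Q_i=\forall$ and $\varphi(\beta)$ is true;
- $Q_i=\exists$ and $\varphi(\beta)$ is false.

**Lemma 7.** *Start from $0^r$, and repeatedly set the lowest pending bit and clear the bits below it. After fewer than $2^r$ steps no bit is pending, and then $\varphi(\beta)$ is the truth value of $\Phi$.*

*Proof.* Each step increases $\beta$ as a binary number, which bounds the number of steps. Let $\Phi_i$ be the formula $Q_i\beta_i\cdots Q_1\beta_1\,\varphi$ with the bits above $i$ fixed to their current values. We maintain the following invariant: if $\beta_i=1$, then the 0-branch of $\Phi_i$ is true when $Q_i=\forall$ and false when $Q_i=\exists$.

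We claim that if none of $1,\dots,j$ is pending, then $\Phi_j$ has value $\varphi(\beta)$. This is trivial for $j=0$. For the induction step, if $\beta_j=1$, the invariant shows that the current branch decides $\Phi_j$. If $\beta_j=0$, the current branch decides it because $j$ is not pending.

So if $i$ is the lowest pending bit, the 0-branch of $\Phi_i$ has value $\varphi(\beta)$, and the step preserves the invariant. If no bit is pending, apply the claim with $j=r$. ∎

For $N\ge r+2$, define a counter program with $O(|\Phi|+N)$ nodes as follows.

1. If $\beta_N=1$, output the highest zero position, or position 1 if there is none.
2. Otherwise, if $\beta_{N-1}=1$, output the lowest zero position.
3. Otherwise, evaluate $\varphi$ clause by clause and output the lowest pending position. If there is none, output $N-1$ when $\varphi(\beta)$ is true and $N$ when it is false.

If $\Phi$ is false, bit $N$ is set within $2^r$ steps, and rule 1 finishes in $N-1$ more steps. If $\Phi$ is true, bit $N-1$ is set first, and rule 2 then takes $2^{N-2}$ steps.

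Since $L=O(|\Phi|+N)$, we can choose $N=O(|\Phi|)$ such that $2^{N-2}>(2^r+N)(L+1)$. By Lemma 6, $\Phi$ is true iff $\kappa\ge2^{N-2}$. Lemma 2 transfers this reduction to the three objectives. Membership in PSPACE follows by running SI with a binary step counter. We have proved our main theorem.

**Theorem 2.** *Consider MDPs of treewidth 2 in which every Player 1 vertex has two successors. The following hold for hitting probabilities, for mean payoffs, and for discounted sums with the discount factor given in the input.*

1. *The largest value of $\kappa$ over all instances with at most $n$ vertices and all initial strategies is $2^{\Theta(n)}$. The lower bound uses numbers of polynomial length.*
2. *Given an instance, an initial strategy and a binary integer $k$, deciding whether $\kappa\ge k$ is PSPACE-complete.*

*Control-Flow Graphs.* The benchmarks of [1] are control-flow graphs of Java programs, and our construction can be put in this form. Give each $c_i$, and each probe $u_{j,i}$ with $i\ge1$, a private copy of latch $i$. The copy has weight 0 and starts in the same state as the original. The value and the next state of a latch depend only on its state and on $z$. So the copies always agree with the original, and Lemma 6 is unchanged.

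The MDP now consists of the hubs, the sink, and disjoint gadgets. Each gadget is entered from a single hub at a single vertex. Write `draw` for a random branch and `*` for a Player 1 choice, and consider the program

```
outer: while (true) {                                     // hub B
  draw { return | continue outer | a gadget entered from B }
  while (true) {                                          // hub A
    draw { return | continue outer | a gadget entered from A }
  }
}
```

Inside a gadget, `continue outer` leads to $B$, and finishing the gadget leads to $A$. The gadgets are

```
latch:         while (true) {
                 draw { continue outer | if (*) break | if (*) continue outer }
               }
c_i:           if (*) continue outer; latch
probe, i = 0:  if (*) continue outer
probe, i > 0:  if (*) latch
```

The control-flow graph differs from our MDP only by intermediate vertices without Player 1 choices, and these do not affect total rewards. Lemma 2 then supplies a discount factor.

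**Corollary 1.** *For discounted sums with the discount factor given in the input, the $2^{\Omega(n)}$ lower bound and the PSPACE-completeness of Theorem 2 also hold on control-flow graphs of goto-free programs with loop depth three and one labelled loop.*

## 4 Exact Analysis of MDPs with Treewidth Three

We now turn from SI to the problem itself. The *threshold problem* asks whether $\mathrm{val}(v)\ge\vartheta$, for a given MDP, vertex $v$ and rational $\vartheta$. For all three objectives it is in P by linear programming [22]. Section 4.1 encodes a circuit in a single integer. Section 4.2 processes this integer with an MDP, and Section 4.3 does so with linear inequalities.

### 4.1 Evaluating a Circuit by Folding

**Lemma 8.** *From a topologically ordered NAND circuit, one can compute in logarithmic space positive integers $y_0,a_1,\dots,a_k$ and powers of two $b_0,\dots,b_k$ with the following properties.*

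1. *If $y_j=|y_{j-1}-a_j|$ for $1\le j\le k$, then $y_k=0$ when the circuit outputs true, and $y_k=2$ otherwise.*
2. *We have $y_0\le b_0$, $b_j\le a_j$ and $a_j+b_j\le b_{j-1}$ for $1\le j\le k$. Moreover $a_{j+1}\le a_j/2$ for $1\le j<k$.*

*Proof.* Number the gates $1,\dots,N$. Each gate is a constant or the NAND of two earlier gates, and $N$ is the output. Let $s_g=1$ if gate $g$ is true and $s_g=-1$ otherwise. Add a position $N+1$ whose only incoming wire comes from gate $N$.

Let $n_{gh}\in\{0,1,2\}$ be the number of wires from $g$ to $h$. Put $e_h=s_h$ for constant gates and $e_h=1$ for all other positions. With $D_h=8^{N+1-h}$ and $k=2N$, define
$$z_0=\sum_{h=1}^{N+1}e_hD_h,\qquad a_{2g-1}=2D_g+\sum_{h>g}n_{gh}D_h,\qquad a_{2g}=D_g .$$
Set $y_0=|z_0|$, $b_0=8D_1$, $b_{2g-1}=2D_g$ and $b_{2g}=D_g$. Property 2 follows from $\sum_{h>g}D_h<D_g/7$.

For property 1, let $z_j=z_{j-1}-\operatorname{sgn}(z_{j-1})\,a_j$. We show by induction on $g$ that
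$$z_{2g-2}=\sum_{h\ge g}\Bigl(e_h-\sum_{f<g}n_{fh}s_f\Bigr)D_h .$$
All coefficients have absolute value at most 3, so a nonzero leading coefficient determines the sign of the sum.

For $g\le N$, the leading coefficient $d$ is $s_g$ for a constant gate, and $1-s_f-s_{f'}$ for a NAND gate with inputs $f,f'$. In both cases $d\in\{-1,1,3\}$ and $\operatorname{sgn}(d)=s_g$. Step $2g-1$ therefore subtracts $n_{gh}s_g$ from each later coefficient and leaves the leading coefficient $d-2s_g\in\{-1,1\}$. Step $2g$ removes this coefficient, which completes the induction.

It follows that $z_k=1-s_N$. Since $z_0,\dots,z_{k-1}$ are nonzero, we have $|z_j|=\bigl||z_{j-1}|-a_j\bigr|$, and hence $y_j=|z_j|$. ∎

An MDP can represent $y_j$ as a scaled difference of two values. However, both values also accumulate terms that depend on the whole computation, and the reduction must produce a threshold without knowing that computation.

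We overcome this by making the accumulated terms telescope. Summing the identities $y_j^2=y_{j-1}^2-2a_jy_{j-1}+a_j^2$ gives
$$\sum_{j=1}^ka_jy_{j-1}=C-\frac{y_k^2}2,\qquad\text{where } C=\frac12\Bigl(y_0^2+\sum_{j=1}^ka_j^2\Bigr).\tag{2}$$
The number $C$ is computable in logarithmic space.

### 4.2 Folding with an MDP

Put $\varepsilon_j=2^{-j}b_0^{-2}$. Every target or trap mentioned below is a new vertex.

Let $v_0$ be a trap. Let $u_0$ move to a target with probability $y_0/b_0$, and otherwise to a trap. For $1\le j\le k$, put
$$\mu_j=\frac{a_j+b_j}{b_{j-1}},\qquad\nu_j=\frac{a_j-b_j}{b_{j-1}},$$
and add four vertices.

- $p_j$ moves to $u_{j-1}$ with probability $\mu_j/2$, to $v_{j-1}$ with probability $(1-\mu_j)/2$, and otherwise to a trap.
- $q_j$ moves to $u_{j-1}$ with probability $\nu_j/2$, to $v_{j-1}$ with probability $(1-\nu_j)/2$, to a target with probability $2\varepsilon_ja_jb_j$, and otherwise to a trap.
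- $v_j$ moves to $p_j$ and $q_j$ with probability $1/2$ each.
- $u_j$ is a Player 1 vertex with successors $p_j$ and $q_j$.

These are valid distributions, because Lemma 8 gives $\mu_j,\nu_j\in[0,1]$ and $a_jb_j\le b_0^2/4$. The MDP is acyclic. Arrange the bags $\{u_{j-1},v_{j-1},p_j,q_j\}$ and $\{p_j,q_j,u_j,v_j\}$ along a path, and attach bags of size two for the remaining absorbing vertices. This is a tree decomposition of width 3.

**Lemma 9.** *For $0\le j\le k$, the optimal hitting probabilities satisfy*
$$\mathrm{val}(v_j)=\varepsilon_j\sum_{i=1}^ja_i(y_{i-1}+b_i),\qquad \mathrm{val}(u_j)-\mathrm{val}(v_j)=\varepsilon_jb_jy_j .$$

*Proof.* The case $j=0$ is immediate. For $j\ge1$, the induction hypothesis gives
$$\begin{aligned}\mathrm{val}(p_j)&=\tfrac12\mathrm{val}(v_{j-1})+\varepsilon_j(a_j+b_j)y_{j-1},\\ \mathrm{val}(q_j)&=\tfrac12\mathrm{val}(v_{j-1})+\varepsilon_j(a_j-b_j)y_{j-1}+2\varepsilon_ja_jb_j.\end{aligned}$$
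Their average is $\tfrac12\mathrm{val}(v_{j-1})+\varepsilon_ja_j(y_{j-1}+b_j)$, which proves the first formula. Their maximum exceeds their average by half of their absolute difference, which is $\varepsilon_jb_j|y_{j-1}-a_j|=\varepsilon_jb_jy_j$. ∎

Let $\vartheta=\varepsilon_k\bigl(C+\sum_ja_jb_j\bigr)$. By Lemma 9 and (2),
$$\mathrm{val}(v_k)=\vartheta-\varepsilon_k\,y_k^2/2 .$$
So $\mathrm{val}(v_k)\ge\vartheta$ iff the circuit outputs true. The reduction uses only sums, products of two integers and binary shifts, so it runs in logarithmic space.

*The Other Objectives.* For mean payoffs, put reward 1 on the target loops and 0 elsewhere. For discounted sums, take $\lambda=1/2$. All paths from $v_k$ to a given non-absorbing vertex have the same length $d$. Put reward $2^d$ on the edge from that vertex to its target, if it has one, and reward 0 on all other edges. The discounted sum of a walk from $v_k$ is then 1 if the walk hits a target and 0 otherwise.

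*Fair Coins.* All probabilities above are dyadic. A dyadic choice between two outcomes can be simulated by a path of fair coins, one per binary digit. Replace each of $p_j,q_j$ by a fair coin leading to two such paths. The first path chooses between $u_{j-1}$ and $v_{j-1}$. It is covered by a branch of bags $\{u_{j-1},v_{j-1},c,c'\}$, where $c,c'$ are consecutive coins. The second path chooses between new targets and traps, and so forms a pendant tree. The same holds for the path replacing the distribution of $u_0$. The width remains 3.

This establishes the following theorem.

**Theorem 3.** *On acyclic MDPs of treewidth at most 3, given with a tree decomposition, the threshold problem is P-complete under logspace reductions for hitting probabilities, for mean payoffs, and for discounted sums with $\lambda=1/2$. For hitting probabilities, this holds even if every random branch is a fair coin.*

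*Remark.* A given strategy can be evaluated in NC. So unless $\mathrm P=\mathrm{NC}$, neither optimal values nor optimal strategies can be computed at treewidth 3 in logarithmic space, or in polylogarithmic time with polynomially many processors. We leave open whether the threshold problem is P-complete at treewidth 2.

### 4.3 Linear Inequalities with Small-Treewidth Primal Graphs

Asadi et al. [1] also treat linear equations whose primal graph has small treewidth. Folding gives a lower bound for the corresponding problem with inequalities. See [17, 18] for earlier work on systems with two variables per inequality. Consider the program
$$\text{minimize }\sum_{j=1}^ka_jY_{j-1}\quad\text{subject to}\quad Y_0=y_0,\quad Y_j\ge Y_{j-1}-a_j,\quad Y_j\ge a_j-Y_{j-1}\quad(1\le j<k).$$
The primal graph of its constraints is a path.

**Lemma 10.** *The optimum of this program is $C-y_k^2/2$.*

*Proof.* Take a feasible point other than $(y_0,\dots,y_{k-1})$. Let $j$ be the last index whose slack $\Delta=Y_j-|Y_{j-1}-a_j|$ is positive. Decrease $Y_j$ by $\Delta$, and recompute the later variables with zero slack. Each of them changes by at most $\Delta$. So the objective increases by at most $\Delta\bigl(-a_{j+1}+\sum_{i>j+1}a_i\bigr)$, which is nonpositive by Lemma 8.

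Repeating this step leads to the feasible point $(y_0,\dots,y_{k-1})$, which is therefore optimal. Its objective value is given by (2). ∎

To obtain a feasibility problem, add variables $Z_0=a_1Y_0$ and $Z_j=Z_{j-1}+a_{j+1}Y_j$ for $1\le j<k$, and require $Z_{k-1}\le C-2$. This system is feasible iff the circuit outputs false. The bags $\{Y_{j-1},Z_{j-1},Y_j\}$ and $\{Z_{j-1},Y_j,Z_j\}$ form a decomposition of width 2. Since linear programming is in P, we obtain our last theorem.

**Theorem 4.** *Comparing the optimum of a linear program with a given rational is P-complete even if the primal graph of its constraints is a path. Feasibility of a system of linear inequalities is P-complete even if its primal graph has treewidth 2.*

## References

1. Asadi, A., Chatterjee, K., Goharshady, A.K., Mohammadi, K., Pavlogiannis, A.: Faster algorithms for quantitative analysis of Markov chains and Markov decision processes with small treewidth. ATVA (2020). arXiv:2004.08828
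2. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. (2001)
3. Canavoi, F., Grädel, E., Rabinovich, R.: The discrete strategy improvement algorithm for parity games and complexity measures for directed graphs. Theor. Comput. Sci. (2014)
4. Chatterjee, K., Łącki, J.: Faster algorithms for Markov decision processes with low treewidth. CAV (2013)
5. Chatterjee, K., Meggendorfer, T., Saona, R., Svoboda, J.: Faster algorithm for turn-based stochastic games with bounded treewidth. SODA (2023)
6. Christ, M., Yannakakis, M.: The smoothed complexity of policy iteration for Markov decision processes. STOC (2023)
7. Dong, S., Lee, Y.T., Ye, G.: A nearly-linear time algorithm for linear programs with small treewidth. STOC (2021)
8. Elberfeld, M., Jakoby, A., Tantau, T.: Logspace versions of the theorems of Bodlaender and Courcelle. FOCS (2010)
9. Fearnley, J.: Exponential lower bounds for policy iteration. ICALP (2010)
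10. Fearnley, J., Savani, R.: The complexity of the simplex method. STOC (2015)
11. Fearnley, J., Savani, R.: The complexity of all-switches strategy improvement. SODA (2016)
12. Friedmann, O.: An exponential lower bound for the latest deterministic strategy iteration algorithms. Log. Methods Comput. Sci. (2011)
13. Greenlaw, R., Hoover, H.J., Ruzzo, W.L.: Limits to Parallel Computation: P-Completeness Theory. Oxford University Press (1995)
14. Hollanders, R., Delvenne, J.-C., Jungers, R.M.: The complexity of policy iteration is exponential for discounted Markov decision processes. CDC (2012)
15. Howard, R.A.: Dynamic Programming and Markov Processes. MIT Press (1960)
16. Karloff, H.J., Ruzzo, W.L.: The iterated mod problem. Inf. Comput. (1989)
17. Lueker, G.S., Megiddo, N., Ramachandran, V.: Linear programming with two variables per inequality in poly-log time. SIAM J. Comput. (1990)
18. Megiddo, N.: Towards a genuinely polynomial algorithm for linear programming. SIAM J. Comput. (1983)
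19. Melekopoglou, M., Condon, A.: On the complexity of the policy improvement algorithm for Markov decision processes. ORSA J. Comput. (1994)
20. Papadimitriou, C.H., Tsitsiklis, J.N.: The complexity of Markov decision processes. Math. Oper. Res. (1987)
21. Piribauer, J., Baier, C.: Positivity-hardness results on Markov decision processes. TheoretiCS (2024)
22. Puterman, M.L.: Markov Decision Processes: Discrete Stochastic Dynamic Programming. Wiley (1994)
23. Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. STOC (1973)
24. Thorup, M.: All structured programs have small tree width and good register allocation. Inf. Comput. (1998)
25. Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Networks (2017)
26. Ye, Y.: The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. Math. Oper. Res. (2011)
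27. Zhong, H., Ye, Y.: Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147 (2026)
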